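\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{A Nullity-Plus-Two Law for Generic Sources Under Small, Smooth Multi-Level Leakage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A privacy mechanism is considered that maps useful data $Y$, correlated with hidden private data $X$, to disclosed data $U$. The utility is $I(U;Y)$, and each letter of $U$ has its own leakage budget. Zamani, Sadeghi and Skoglund found that, for an invertible leakage matrix $P_{X|Y}$, the quadratic approximation of the $\chi^2$ problem depends on only two budgets. We ask how many budgets matter in the exact problem when $P_{X|Y}$ has nullity $\nu$.

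The answer is $\nu+2$ for almost every source and every smooth $f$-divergence with $f''(1)>0$, including $\chi^2$ and KL, once the second largest budget is below a threshold that depends on the source and on $f$. If at least $\nu+2$ letters are available, every optimal mechanism then has $\nu+1$ or $\nu+2$ distinct posteriors, and each of these sources needs $\nu+2$ for some budgets. For $|\mathcal X|\le|\mathcal Y|$, this lowers the known cardinality bound from $|\mathcal Y|$ to $|\mathcal Y|-|\mathcal X|+2$, even when the budgets are equal. As the budgets vanish in fixed positive proportions, a weighted Fermat--Weber problem gives the first-order utility and, apart from borderline cases, decides between the two counts. Finally, smoothness cannot be dropped: under small equal $\ell_1$ budgets, open sets of sources with nullity one need all $|\mathcal Y|$ letters.
\end{abstract}

\begin{IEEEkeywords}
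multi-level leakage, point-wise measures, cardinality bounds, Fermat--Weber problem.
\end{IEEEkeywords}

\section{Introduction}
In this paper, an agent observes a random variable (RV) $Y$ and releases an RV $U$ to a user. The release should be informative about $Y$ and should reveal little about a private RV $X$, which the agent does not see. We use the multi-level model of \cite{multi}, where the letters $u_1,\ldots,u_K$ have budgets $\epsilon_1\ge\cdots\ge\epsilon_K\ge0$, and $\epsilon_i$ limits the distance from $P_{X|U=u_i}$ to $P_X$.

In this model, every further letter comes with a budget that is no larger than the previous ones. It is therefore natural to ask where the list of budgets stops having any effect. Two cases suggest an answer. If $P_{X|Y}$ is invertible, the quadratic approximation uses two letters \cite{multi}. If all budgets are zero, $\nu+1$ letters suffice, where $\nu$ is the nullity of $P_{X|Y}$ \cite{sample}. One might expect leakage to split each of these $\nu+1$ letters into two. We show that, for a generic source and small smooth leakage, at most one letter is added in total.

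\subsection{Related works}
In \cite{perfect}, the design under perfect privacy is reduced to a linear program over the vertices of a polytope. The bound $\nu+1$ appears in \cite[Proposition 3]{sample}. A common point-wise budget is studied in \cite{chi}, for $\chi^2$ and an invertible matrix, and in \cite{ell}, for $\ell_1$ and full row rank. We use the perturbed vertices introduced in \cite{ell}. Both approximations are carried over to several budgets in \cite{multi}, and a sparse variant is treated in \cite{sparse}.

For the exact problem with a general matrix and a common positive budget, the best cardinality bound that we know of is $|\mathcal U|\le|\mathcal Y|$. It is given in \cite[Proposition 2]{ell} and, more recently, for $\alpha$-lift with $\chi^2$-utility in \cite[Proposition 1]{alpha}. The same bound is tight for general constraints on posteriors \cite{persuasion}. Exact optimizers have been found for polyhedral criteria such as local differential privacy \cite{kairouz} and point-wise maximal leakage \cite{grosse}, in settings where the mechanism acts directly on the private data.

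Two classical facts guide our proofs. The first is the test for a Fermat--Weber point to coincide with a data point \cite{kuhn}. The second, due to Apollonius, is that at most four normals of a non-circular ellipse pass through a given point. A related result on local optima of quadratic functions over a ball is given in \cite{martinez}. We need, and prove, a version that survives perturbation.

\subsection{Contributions}
The results fall into two parts.
\subsubsection{Exact number of budgets}
We define \emph{regular} sources and show that almost every source is regular (Proposition~\ref{prop:generic}). For a regular source, a smooth leakage measure and small $\epsilon_2$, the optimal utility depends only on $\epsilon_1,\ldots,\epsilon_{\nu+2}$, and this number is sharp (Theorem~\ref{thm:main}). The statement has no error term. The budget $\epsilon_1$ is unrestricted, the ratios of the budgets are arbitrary, and zero budgets are allowed. For $\ell_1$ leakage, no bound in terms of $\nu$ alone holds (Theorem~\ref{thm:l1}).
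\subsubsection{Value of the budgets}
For a regular source and small budgets, under smooth or $\ell_1$ leakage, we express the first-order gain over perfect privacy as a weighted Fermat--Weber cost (Theorem~\ref{thm:fw}). In the smooth case, with positive budgets in fixed proportions and borderline cases excluded, letter number $\nu+2$ is used exactly when the Fermat--Weber point is a data point (Theorem~\ref{thm:which}).

\section{System Model and Problem Formulation}
Let $X$ and $Y$ be dependent RVs with alphabet sizes $m$ and $n$ and with positive marginals. Put $A=P_{X|Y}$ and $\nu=n-\operatorname{rank}A$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[x]$ is the diagonal matrix with diagonal $x$.

Under the Markov chain $X-Y-U$, a mechanism is described by the weights $p_i=P_U(u_i)$ and the posteriors $q_i=P_{Y|U=u_i}$. By Bayes' rule, the only condition on them is $\sum_ip_iq_i=P_Y$. We discard letters of weight zero and merge letters with equal posteriors. The number $N$ of remaining letters is the \emph{size} of the mechanism. The leakage vector of a posterior $q$ is
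\begin{align*}
v(q)=[\sqrt{P_X}]^{-1}(Aq-P_X)\in E,\qquad E\triangleq\{[\sqrt{P_X}]^{-1}Ah:\ \mathbf 1^Th=0\}.
\end{align*}
We write $v_i=v(q_i)$. For $K\ge2$ and $\epsilon_1\ge\cdots\ge\epsilon_K\ge0$, the problem is
\begin{align}\label{problem}
g_\epsilon=g_{\epsilon_1,\ldots,\epsilon_K}\triangleq\max\{I(U;Y):\ X-Y-U,\ \cL(v_i)\le\epsilon_i\text{ whenever }p_i>0\}.
\end{align}
Its value under perfect privacy is denoted by $g_0$.

\subsection{Leakage measures}
A \emph{smooth} measure is $\cL=\sqrt L$, where
\begin{align*}
L(v)=\frac{2}{f''(1)}D_f\bigl(P_X+[\sqrt{P_X}]v\,\|\,P_X\bigr).
\end{align*}
Here $f$ is convex on $(0,\infty)$ and $C^\infty$ near $1$, with $f(1)=0$, $f''(1)>0$ and $f(0)=f(0^+)$. Thus $L(v)=\|v\|^2+O(\|v\|^3)$. For $\chi^2$ the constraint reads $\chi^2\le\epsilon_i^2$, which is the scaling used in the derivations of \cite{multi}. The \emph{$\ell_1$} measure is $\cL(v)=\|[\sqrt{P_X}]v\|_1$. In both cases the sets $B_r=\{v\in E:\cL(v)\le r\}$ are closed and convex, and $\|v(q)\|$ is at most a constant multiple of $\cL(v(q))$.

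\subsection{Regular sources}
The perfectly private posteriors form the $\nu$-dimensional polytope $\mathbb S=\{q\ge0:Aq=P_X\}$. Our first condition says that the linear program of \cite{perfect} is non-degenerate.

\smallskip\noindent\textbf{(R1)} There are affinely independent vertices $V_0,\ldots,V_\nu$ of $\mathbb S$, each with exactly $\operatorname{rank}A$ positive entries, such that $P_Y=\sum_j\pi_jV_j$ with all $\pi_j>0$. Moreover, for some $\lambda\in\mathbb R^n$, the function
\[\phi(q)\triangleq-H(q)-\lambda^Tq\]
vanishes at the $V_j$ and is negative on the rest of $\mathbb S$.
\smallskip

Under (R1), we have $g_0=H(Y)+\lambda^TP_Y$, and every mechanism satisfies
\begin{align}\label{gain}
I(U;Y)=g_0+\sum_ip_i\phi(q_i).
\end{align}
Let $\Omega_j$ be the support of $V_j$. The columns of $A$ indexed by $\Omega_j$ form a basis of its column space. For $v\in E$, let $T_jv$ be the vector supported in $\Omega_j$ with $AT_jv=[\sqrt{P_X}]v$. For small $v$, define
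\begin{align*}
V_j(v)=V_j+T_jv,\qquad\phi_j(v)=\phi(V_j(v)),\qquad a_j=\nabla\phi_j(0)\in E.
\end{align*}
Then $V_j(v)$ is a distribution with leakage vector $v$. The function $\phi_j$ is smooth and strongly convex near $0$. Its Hessian at $0$ is $Q_j=W_j^TW_j$, where $W_j$ maps $v\in E$ to $\bigl((T_jv)_y/\sqrt{(V_j)_y}\bigr)_{y\in\Omega_j}$. Another choice of $\lambda$ translates all $a_j$ by the same vector. We call the source \emph{regular} if (R1) and the following two conditions hold.

\smallskip\noindent\textbf{(R2)} The points $a_0,\ldots,a_\nu$ are distinct.

\noindent\textbf{(R3)} The largest singular value of each $W_j$ is simple.

\begin{remark}
If $A$ is invertible, then (R1) and (R2) hold trivially with $V_0=P_Y$, and $W_0$ is the matrix $W$ of \cite{multi} restricted to $\sqrt{P_X}^{\perp}$.
\end{remark}

\section{Main Results}
In this section, we first group the letters of an optimal mechanism into $\nu+1$ cells. We then show that no cell has three letters and that at most one cell has two. Until Section~\ref{sec:generic}, (R1) is assumed. The positive constants $c$ and $C$ depend only on the source and the leakage measure, and may change from line to line.

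It is convenient to allow extra perfectly private letters. A finite family of pairs $(p_i,q_i)$, with $p_i>0$ and $q_i$ a distribution, is \emph{admissible} if its members with $v_i\neq0$ can be assigned to distinct letters whose budgets they respect. It is \emph{balanced} if $\sum_ip_iv_i=0$, and its \emph{gain} is $\sum_ip_i\phi(q_i)$. An \emph{extended mechanism} is an admissible family with $\sum_ip_iq_i=P_Y$. Such a family is balanced.

Let $G\ge0$ be the largest gain of an extended mechanism. It is attained by compactness, since Carath\'eodory's theorem lets us keep at most $n+1$ perfectly private members. By \eqref{gain}, $g_\epsilon\le g_0+G$. We list the members in order of decreasing leakage. Then an extended mechanism of size $N\le K$ is an ordinary mechanism on $u_1,\ldots,u_N$. Balance gives $p_1\|v_1\|\le\sum_{i\ge2}p_i\|v_i\|$, so every extended mechanism satisfies
\begin{align}\label{moments}
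\sum_ip_i\|v_i\|\le C\epsilon_2,\qquad\sum_ip_i\|v_i\|^2\le C\epsilon_1\epsilon_2.
\end{align}

\subsection{Reduction to cells}
The next three lemmas hold for both smooth and $\ell_1$ leakage.
\begin{lemma}\label{lem:sharp}
There is $\rho_0>0$ such that, for every distribution $q$ with $\|v(q)\|\le\rho_0$, some $j$ satisfies
\begin{align}\label{sharp}
\phi(q)\le\phi_j(v(q))-c\|q-V_j(v(q))\|.
\end{align}
Furthermore, $G\le C\epsilon_2$.
\end{lemma}
\begin{proof}
Let $q$ be close to $V_j$, and let $s$ be its mass outside $\Omega_j$. The vector $q-V_j(v(q))$ lies in $\ker A$, so it is a linear function of its entries outside $\Omega_j$. Its norm is therefore at most $Cs$. The terms of $\phi$ indexed by $\Omega_j$ are Lipschitz near $V_j$. Hence
\[\phi(q)-\phi_j(v(q))\le Cs+\sum_{y\notin\Omega_j}q_y\log q_y\le Cs+s\log s,\]
which proves \eqref{sharp} in a neighborhood of each $V_j$. Outside these neighborhoods, compactness and (R1) bound $\phi(q)$ above by a negative constant when $v(q)$ is small. Since $\phi_j(v)\to0$ as $v\to0$, \eqref{sharp} holds there too.

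It follows that $\phi(q)\le C\|v(q)\|$ for $\|v(q)\|\le\rho_0$, and then for all $q$ because $\phi$ is bounded. Now \eqref{moments} gives $G\le C\epsilon_2$.
\end{proof}

We take $\rho_0$ so small that, on $\|v\|\le\rho_0$, each $V_j(v)$ is positive on $\Omega_j$ and, in the smooth case, $L$ is smooth with $I\preceq\nabla^2L\preceq3I$. The next lemma is an exact penalty bound. It lets us vary a mechanism without keeping the marginal $P_Y$ fixed.

\begin{lemma}\label{lem:repair}
A balanced admissible family with error $e=\sum_ip_iq_i-P_Y$ has gain at most $G+C\epsilon_2\|e\|$.
\end{lemma}
\begin{proof}
By balance, $e$ lies in the space $\{h:Ah\in\mathbb RP_X\}$, which has the basis $V_0,\ldots,V_\nu$. Write $e=\sum_je_jV_j$ and put $\tau=\max_j|e_j|/\pi_j\le C\|e\|$. Add the perfectly private members $(\tau\pi_j-e_j,V_j)$, which have zero gain, and divide all weights by $1+\tau$. The result is an extended mechanism. Thus the original gain is at most $(1+\tau)G$, and Lemma~\ref{lem:sharp} applies.
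\end{proof}

Given $0<\rho\le\rho_0$, we call a member \emph{near} if $\|v_i\|\le\rho$, and \emph{far} otherwise. \emph{Cell $j$} consists of the near members with $q_i=V_j(v_i)$. The cells are disjoint because the supports $\Omega_j$ differ.

\begin{lemma}\label{lem:cells}
Let $\epsilon_2$ be sufficiently small, depending on $\rho$. An optimal extended mechanism has at most one far member, and every near member lies in a cell. Cell $j$ has total weight $\pi_j+O(\epsilon_2/\rho)$, and in particular is non-empty.
\end{lemma}
\begin{proof}
For $i\ge2$ we have $\|v_i\|\le C\epsilon_2\le\rho$, so only the first member can be far. For a near member, take $j$ from Lemma~\ref{lem:sharp} and replace $q_i$ by $V_j(v_i)$. The family stays balanced and admissible. Its error has norm $\|e\|=p_i\|q_i-V_j(v_i)\|$, and its gain is at least $G+c\|e\|$. For small $\epsilon_2$, Lemma~\ref{lem:repair} forces $e=0$.

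By \eqref{moments}, a far member has weight at most $C\epsilon_2/\rho$. If $P_j$ is the weight of cell $j$, then \eqref{moments} also gives $P_Y=\sum_jP_jV_j+O(\epsilon_2/\rho)$. The last claim follows from the linear independence of the $V_j$.
\end{proof}

\begin{remark}
With a common budget, one reaches the vertices by splitting each letter. With several budgets, a spare letter with the required budget may not exist. Lemma~\ref{lem:repair} avoids this difficulty.
\end{remark}

We call $\sum p_iv_i$, summed over a cell, its \emph{moment}. Since $V_j(v)$ is affine in $v$, any change inside a cell that preserves its weight and moment also preserves $\sum_ip_iq_i$.

\subsection{The number of budgets that matter}
In this part, the source is regular and the leakage measure is smooth. The first result treats a single cell. Its moment is arbitrary, because it must balance the other cells.

\begin{proposition}\label{prop:two}
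There is $R_0>0$ with the following property. Let $0\le r\le R\le R_0$ and $\bar v\in B_R$. Consider the finitely supported probability measures $\mu$ on $B_R$ that have mean $\bar v$ and at most one atom outside $B_r$. For each $j$, the maximum of $\int\phi_j\,d\mu$ over these measures is attained, and every maximizer has at most two atoms.
\end{proposition}
\begin{proof}
Attainment follows from Carath\'eodory's theorem and compactness. Suppose that, for some $j$, there are maximizers with at least three atoms along a sequence $R\to0$. All limits below refer to this sequence, and we pass to subsequences freely.

Let $v_1$ be an atom with the largest value of $L$, and let $v_2,v_3$ be two other atoms. The latter lie in $B_r$. They satisfy $L=r^2$, since splitting an interior atom increases the objective by strict convexity. The three atoms are not collinear, since otherwise we could move mass from the middle one to the other two. Let $\Pi$ be the affine plane through them.

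\emph{Step 1: The Hessian on $\Pi$ has two separated eigenvalues.} Put $x=(v_2+v_3)/2$, so that $L(x)<r^2$. For a unit vector $d$, the line $x+sd$ meets the boundary of $B_r$ at $s=-s_-$ and $s=s_+$, with $s_\pm>0$. Let $\mu_d$ be the measure on these two points with mean $x$. For a smooth function $\Phi$, the mean value theorem for divided differences gives
\[\int\Phi\,d\mu_d-\Phi(x)=\tfrac12s_-s_+\,d^T\nabla^2\Phi(x')d\]
for some $x'$ on the chord. Using this for $L$ and for $\phi_j$, we obtain, uniformly in $d$,
\[\int\phi_j\,d\mu_d-\phi_j(x)=\tfrac12\bigl(r^2-L(x)\bigr)\bigl(d^TQ_jd+o(1)\bigr).\]
Let $d_0$ be the direction of $v_2-v_3$. The maximizer contains a positive multiple of $\mu_{d_0}$, which may be exchanged for the same multiple of any $\mu_d$. Hence $d_0^TQ_jd_0$ tends to the largest eigenvalue of $Q_j$. The planes $\Pi$ thus converge to a plane through $0$ that contains a top eigenvector. By (R3), the restriction of the form $Q_j$ to this plane has eigenvalues $h_1>h_2>0$.

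\emph{Step 2: Each atom is a local optimum.} Let $\psi$ be the restriction of $\phi_j$ to $\Pi$, minus the affine function that agrees with it at $v_1,v_2,v_3$. We claim that $v_i$ is a local maximizer of $\psi$ on $\Pi\cap\{L\le L(v_i)\}$. Otherwise, move $v_i$ to a nearby point of this set with $\psi>0$. By affine independence, a small change of the three weights restores their total mass and moment. The integral of the affine function is unchanged, and that of $\psi$ becomes positive. This contradicts optimality.

\emph{Step 3: The zero set of $\psi$ is a small oval.} From here on, gradients are taken within $\Pi$. Since $L(v_1)\ge L(v_2)$ and $\psi(v_1)=\psi(v_2)$, Taylor's theorem gives
\[\ip{\nabla L(v_1)}{v_1-v_2}\ge\tfrac12\|v_1-v_2\|^2,\qquad\ip{\nabla\psi(v_1)}{v_1-v_2}\le C\|v_1-v_2\|^2.\]
In particular $\nabla L(v_1)\ne0$, so Step 2 gives $\nabla\psi(v_1)=\gamma\nabla L(v_1)$ with $\gamma\ge0$. The two inequalities show that $\gamma\le2C$. Hence $\nabla\psi(v_1)\to0$. The function $\psi$ is uniformly strongly convex on $\Pi\cap\{\|v\|\le\rho_0\}$. It therefore has an interior minimizer $b\to0$, with $\psi(b)=-\tau^2/2$ and $0<\tau\to0$.

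Choose linear isometries $J$ from $\mathbb R^2$ onto $\Pi-b$ that converge to an eigenbasis of the limit plane. Then
\[\tau^{-2}\psi(b+\tau J\xi)\longrightarrow\tfrac12(h_1\xi_1^2+h_2\xi_2^2-1),\]
with all derivatives, uniformly on compact sets. Each ray from $b$ contains at most one zero of $\psi$. By the implicit function theorem, the zero set is therefore a simple closed curve $\Gamma=\{b+\tau J\xi(\theta)\}$, where $\xi(\theta)$ converges, with all derivatives, to
\[\xi_0(\theta)=\bigl(h_1^{-1/2}\cos\theta,\ h_2^{-1/2}\sin\theta\bigr).\]

\emph{Step 4: Counting critical points.} With $k=J^T\nabla L(b)/\tau$, we have
\[\tau^{-2}\bigl(L(b+\tau J\xi)-L(b)\bigr)=\ip k\xi+\|\xi\|^2+o(1),\]
again with all derivatives on compact sets. Let $Z(\theta)$ be the left side at $\xi=\xi(\theta)$, divided by $1+\|k\|$. Along a subsequence, $Z$ converges with all derivatives to
\[Z_0(\theta)=\ip{k_0}{\xi_0(\theta)}+k_1\|\xi_0(\theta)\|^2,\qquad k_1\ge0,\quad\|k_0\|+k_1=1.\]
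Since $h_1\ne h_2$, the function $\|\xi_0\|^2$ is a constant plus a non-zero multiple of $\cos2\theta$. Thus $Z_0'$ is a non-zero trigonometric polynomial of degree at most two. It has at most four zeros per period, counted with multiplicity. By Rolle's theorem, $Z'$ eventually has at most four zeros as well.

On the other hand, each $v_i$ is a local minimizer of $L$ on $\Gamma$. Indeed, a nearby point of $\Gamma$ with $L<L(v_i)$ could be moved slightly along $\nabla\psi\ne0$, contradicting Step 2. Three local minima on a closed curve are separated by three further critical points. So $Z'$ has at least six zeros, a contradiction.
\end{proof}

We call a cell \emph{split} if it has two members. The next lemma shows that a split cell can change its moment in every direction, even if both of its budgets are exhausted.

\begin{lemma}\label{lem:price}
Let cell $j$ contain two members with leakage vectors $v\neq w$, where $L(v)\ge L(w)$ and $\|v\|,\|w\|<\rho_0$. There is $\zeta_j\in E$ with $\|\zeta_j-a_j\|\le C\|v\|$ such that the following holds. For every $h\in E$ and small $s$, the two members can be changed, keeping their total weight and their two leakage values, so that their moment changes by $sh$ and their gain changes by $s\ip{\zeta_j}h+o(s)$.
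\end{lemma}
\begin{proof}
Let $p$ and $p'$ be the weights, and put $d=v-w$. As in Step 3 above, $\ip{\nabla L(v)}d\ge\|d\|^2/2$. By the implicit function theorem, there is a smooth $p(s)$ with $p(0)=p$ such that
\[v(s)=w+\frac{pd+sh}{p(s)}\]
satisfies $L(v(s))=L(v)$. Its derivative is $\dot p(0)=\ip{\nabla L(v)}h/\ip{\nabla L(v)}d$. Give weight $p(s)$ to $v(s)$ and weight $p+p'-p(s)$ to $w$. The moment changes by $sh$. Differentiating the gain at $s=0$ gives $\ip{\zeta_j}h$, where
\[\zeta_j=\nabla\phi_j(v)-\frac{\phi_j(w)-\phi_j(v)+\ip{\nabla\phi_j(v)}d}{\ip{\nabla L(v)}d}\,\nabla L(v).\]
The numerator lies in $[0,C\|d\|^2]$, so the fraction is bounded. Finally, $\nabla L(v)$ and $\nabla\phi_j(v)-a_j$ are $O(\|v\|)$.
\end{proof}

Combining these results gives the main theorem.

\begin{theorem}\label{thm:main}
For a regular source and a smooth leakage measure, there are $\delta,C_0>0$ such that the following hold for all $K\ge\nu+2$.
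\begin{enumerate}
\item[(i)] If $\epsilon_2\le\delta$, every optimal mechanism has size $N\in\{\nu+1,\nu+2\}$, and
\[g_{\epsilon_1,\ldots,\epsilon_K}=g_{\epsilon_1,\ldots,\epsilon_{\nu+2}}.\]
\item[(ii)] If $\epsilon_1\le\delta$ and $\epsilon_{\nu+2}>0$, the leakages of every optimal mechanism are exactly $\epsilon_1,\ldots,\epsilon_N$.
\item[(iii)] If, in addition to the assumptions of (ii), $\epsilon_1>C_0\epsilon_2$, then $N=\nu+2$. In this case $g_{\epsilon'}<g_\epsilon$ for every ordered budget vector $\epsilon'\le\epsilon$ that differs from $\epsilon$ in one of the first $\nu+2$ entries.
\end{enumerate}
\end{theorem}
\begin{proof}
We choose $\rho<\rho_0$ small, and then $\delta$ small in terms of $\rho$. Consider an optimal extended mechanism, with the cells of Lemma~\ref{lem:cells}.

\emph{No cell has three members.} Otherwise, let $R\ge r$ be the two largest leakages in the cell. For small $\rho$ we have $R\le R_0$. By Proposition~\ref{prop:two}, there is a measure with at most two atoms, the same weight and moment, and a strictly larger gain. Its atoms respect the budgets of the two members that defined $R$ and $r$. This contradicts optimality.

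\emph{At most one cell is split.} Suppose that cells $j\ne k$ are split, and put $h=a_j-a_k$. By Lemma~\ref{lem:price}, change their moments by $sh$ and $-sh$. The new family is balanced and admissible, with error $s(T_j-T_k)h$. Letting $s\downarrow0$ in Lemma~\ref{lem:repair}, we get
\begin{align}\label{trade}
\|h\|^2-C\rho\|h\|\le\ip{\zeta_j-\zeta_k}h\le C\epsilon_2\|h\|.
\end{align}
For small $\rho$ and $\delta$, this contradicts (R2).

\emph{A far member and a split cell cannot occur together.} Suppose that member $1$ is far and cell $j$ is split. All other members have leakage at most $\epsilon_2$, so $\|\zeta_j-a_j\|\le C\epsilon_2$. Increase $p_1$ by $s$ and change the moment of cell $j$ by $-sv_1$. The error is $s(q_1-T_jv_1)$, and Lemma~\ref{lem:repair} yields
\begin{align}\label{far}
\phi(q_1)\le\ip{a_j}{v_1}+C\epsilon_2.
\end{align}
Now return to the optimal mechanism. Put $\tau=\rho/\|v_1\|$, so that $c\rho\le\tau<1$, and replace $(p_1,q_1)$ by $(p_1/\tau,V_j(\tau v_1))$. This family is balanced and admissible, and its error has norm at most $Cp_1/\rho$. Strong convexity gives $\phi_j(\tau v_1)/\tau\ge\ip{a_j}{v_1}+c\rho^2$. By \eqref{far}, the gain increases by at least $p_1(c\rho^2-C\epsilon_2)$. Lemma~\ref{lem:repair} then gives $c\rho^2\le C\epsilon_2/\rho$, which is false for small $\delta$.

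There are $\nu+1$ non-empty cells, so $N\in\{\nu+1,\nu+2\}$. The extended mechanism is therefore an ordinary mechanism on the first $\nu+2$ letters, and
\[g_{\epsilon_1,\ldots,\epsilon_{\nu+2}}=g_{\epsilon_1,\ldots,\epsilon_K}=g_0+G.\]
Consequently, every optimizer of \eqref{problem} is an optimal extended mechanism. This proves (i).

For (ii), all members are near. Suppose that member $i$, in cell $k$, has $\cL(v_i)<\epsilon_i$. If cell $k$ is split, let $w$ be the leakage vector of its other member. If no cell is split, then $u_{\nu+2}$ is free, and we take any $w\ne v_i$ in $B_{\epsilon_{\nu+2}}$. In both cases, divide the mass at $v_i$ between $w$ and $v_i+s(v_i-w)$, preserving its mean. For small $s>0$ this is admissible and strictly increases the gain. In the remaining case, another cell $j$ is split. Since $v_i$ can move in every direction, \eqref{trade} holds with $\nabla\phi_k(v_i)$ in place of $\zeta_k$. This is again a contradiction.

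For (iii), suppose that $N=\nu+1$. Then $p_1\ge\min_j\pi_j/2$ by Lemma~\ref{lem:cells}. By (ii) and \eqref{moments}, $\epsilon_1=\cL(v_1)\le C_0\epsilon_2$ for a suitable $C_0$, contrary to the assumption. Finally, if $g_{\epsilon'}=g_\epsilon$, an optimizer for $\epsilon'$ is also one for $\epsilon$. Its leakages are then $\epsilon_1,\ldots,\epsilon_{\nu+2}$, which $\epsilon'$ does not allow.
\end{proof}

\subsection{The value of the budgets and the last letter}
Let $|v|=\|v\|$ in the smooth case and $|v|=\cL(v)$ in the $\ell_1$ case, so that $\cL(v)=|v|(1+O(|v|))$. Let $|\cdot|_*$ be the dual norm on $E$. An \emph{assignment} is an injective map $\sigma:\{0,\ldots,\nu\}\to\{1,\ldots,K\}$. Define
\begin{align}\label{fw}
F(\epsilon)\triangleq\max_\sigma\ \min_{z\in E}\ \sum_{j=0}^\nu\pi_j\epsilon_{\sigma(j)}|a_j-z|_*.
\end{align}
The inner problem is the weighted Fermat--Weber problem for the points $a_j$. For weights $\omega_j\ge0$, the minimax theorem gives its usual dual form
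\begin{align}\label{dual}
\min_z\sum_j\omega_j|a_j-z|_*=\max\Bigl\{\sum_j\ip{a_j}{w_j}:\ \sum_jw_j=0,\ |w_j|\le\omega_j\Bigr\}.
\end{align}

\begin{theorem}\label{thm:fw}
Assume (R1) and $K\ge\max\{2,\nu+1\}$. For smooth or $\ell_1$ leakage and sufficiently small $\epsilon_1$, we have
\[g_\epsilon=g_0+F(\epsilon)+O(\epsilon_1\epsilon_2),\]
uniformly in the ratios of the budgets.
\end{theorem}
\begin{proof}
Taking $z$ to be the point with the largest assigned budget shows that $F(\epsilon)\le C\epsilon_2$.

For the upper bound, apply Lemma~\ref{lem:cells} with $\rho=\rho_0$ to an optimal extended mechanism. All members are near. Let $j(i)$ be the cell of member $i$. By admissibility, there is an assignment $\sigma$ such that all leakages in cell $j$ are at most $\epsilon_{\sigma(j)}$. For every $z$, balance and \eqref{moments} give
\[G=\sum_ip_i\ip{a_{j(i)}-z}{v_i}+O(\epsilon_1\epsilon_2)\le(1+C\epsilon_1)\sum_j\pi_j\epsilon_{\sigma(j)}|a_j-z|_*+C\epsilon_1\epsilon_2.\]
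Minimizing over $z$ gives $G\le F(\epsilon)+C\epsilon_1\epsilon_2$.

For the lower bound, take a maximizing $\sigma$ and a maximizer of \eqref{dual} with $\omega_j=\pi_j\epsilon_{\sigma(j)}$. Multiply this maximizer by $1-C_1\epsilon_1$, and call the result $(w_j)$. Since $\sum_jw_j=0$, we have $|w_j|\le\epsilon_2$ for all $j$, and $\sum_jT_jw_j\in\ker A$. Write $\sum_jT_jw_j=\sum_je_jV_j$, where $|e_j|\le C\epsilon_2$. Give the letter $u_{\sigma(j)}$ the weight $P_j=\pi_j-e_j$ and the posterior $V_j(w_j/P_j)$. These posteriors average to $P_Y$, and they respect the budgets if the constant $C_1$ is large enough. By convexity of $\phi_j$, the gain is at least $\sum_j\ip{a_j}{w_j}=(1-C_1\epsilon_1)F(\epsilon)$.
\end{proof}

The function $F$ depends only on the first $\nu+1$ budgets. Nevertheless, it tells us whether the next letter is used. Fix $\beta_1\ge\cdots\ge\beta_K>0$. For an assignment $\sigma$, put $\omega_j=\pi_j\beta_{\sigma(j)}$ and
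\[\kappa_{\sigma,j}=\frac1{\omega_j}\Bigl\|\sum_{k\ne j}\omega_k\frac{a_k-a_j}{\|a_k-a_j\|}\Bigr\|,\qquad\kappa_\sigma=\min_j\kappa_{\sigma,j}.\]
The point $a_j$ solves the Euclidean Fermat--Weber problem if and only if $\kappa_{\sigma,j}\le1$ \cite{kuhn}.

\begin{theorem}\label{thm:which}
Let the source be regular, the leakage measure smooth, $K\ge\nu+2$ and $\epsilon=t\beta$. For all sufficiently small $t>0$, the following hold.
\begin{enumerate}
\item[(a)] If $\kappa_\sigma>1$ for every $\sigma$ attaining $F(\beta)$, every optimal mechanism has size $\nu+1$.
\item[(b)] If $\kappa_\sigma<1$ for every $\sigma$ attaining $F(\beta)$, every optimal mechanism has size $\nu+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take optimal mechanisms along a sequence $t\to0$. Passing to a subsequence, we may assume that the partition of the letters into cells is fixed, and that the moment of cell $k$, divided by $t$, converges to some $w_k$. Let $\sigma(k)$ be the first letter of cell $k$. Then $\sum_kw_k=0$ and $\|w_k\|\le\omega_k$. By Theorem~\ref{thm:fw}, $\sum_k\ip{a_k}{w_k}=F(\beta)$. Hence, by \eqref{dual}, $\sigma$ attains $F(\beta)$.

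For (a), suppose that cell $j$ is split. Each cell $k\ne j$ has one member, with leakage vector $v$, say. Move $v$ towards any $v'\in B_{t\beta_{\sigma(k)}}$, and restore balance in cell $j$. Lemmas~\ref{lem:repair} and \ref{lem:price} give $\ip{a_k-a_j}{v'-v}\le O(t^2)$. Maximizing over $v'$, dividing by $t$ and taking the limit, we obtain
\begin{align}\label{forces}
w_k=\omega_k\frac{a_k-a_j}{\|a_k-a_j\|},\qquad k\ne j.
\end{align}
Thus $\kappa_{\sigma,j}=\|w_j\|/\omega_j\le1$, a contradiction.

For (b), suppose that no cell is split. Theorem~\ref{thm:main}(ii) gives $\|w_k\|=\omega_k$ for all $k$. Choose $j$ with $\kappa_{\sigma,j}<1$. The vectors on the right of \eqref{forces}, together with minus their sum, are feasible in \eqref{dual}. Therefore
\[\sum_{k\ne j}\omega_k\|a_k-a_j\|\le F(\beta)=\sum_{k\ne j}\ip{a_k-a_j}{w_k}.\]
Equality in the Cauchy--Schwarz inequality forces \eqref{forces}. Then $\|w_j\|=\kappa_{\sigma,j}\omega_j<\omega_j$, a contradiction.
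\end{proof}

\begin{remark}
For $\nu=0$ there is only one data point, and $\kappa_\sigma=0$. The two letters found in \cite{multi} are thus the simplest instance of case (b).
\end{remark}

\subsection{Almost every source is regular}\label{sec:generic}
\begin{proposition}\label{prop:generic}
For all $m,n\ge2$, Lebesgue-almost every $P_{XY}$ is regular, with $\nu=\max\{n-m,0\}$.
\end{proposition}
\begin{proof}
First let $n\ge m$. We use $(A,P_Y)$ as coordinates. For $A$ of full rank, $P_Y\mapsto AP_Y$ is an affine surjection between the hyperplanes of vectors with sum one. By Fubini's theorem, it suffices to prove regularity for almost every $(A,P_X)$ and almost every $P_Y\in\mathbb S$.

Let $D_S$ denote the $m\times m$ minors of the matrix $(A\mid P_X)$, viewed as polynomials in its first $m-1$ rows. Each $D_S$ is a generic determinant of order $m-1$ in differences of columns, so it is irreducible. Different minors involve different columns, so they are not proportional. We discard their zero sets and work on one connected component of the rest. There, the set of supports $\Omega$ of the vertices $V_\Omega$ of $\mathbb S$ is fixed, and each has size $m$. By Cramer's rule, for $y\in\Omega$,
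\begin{align}\label{logs}
\log(V_\Omega)_y=-\log|D_\Omega|+\cdots,\qquad H(V_\Omega)=\log|D_\Omega|+\cdots.
\end{align}
The omitted terms are rational functions times logarithms of minors that contain the column $P_X$.

We use the following fact. If rational functions $\gamma_S$ are not all zero, then the relation
\begin{align}\label{relation}
\sum_S\gamma_S\log|D_S|=0
\end{align}
holds only on a null set. To see this, clear denominators. If the analytic relation holds on a set of positive measure, it holds identically on the component. It then continues along all complex paths that avoid the zeros of the minors. A small loop around a zero of $D_S$ at which no other minor vanishes adds a non-zero constant multiple of $\gamma_S$. Hence $\gamma_S=0$ for every $S$. Only finitely many relations occur below.

\emph{Condition (R1).} Linear programming duality gives $\lambda$ such that $\phi\le0$ at all vertices, and $P_Y$ is a convex combination of vertices with $\phi=0$. Any $\nu+2$ vertices lie in the $(\nu+1)$-dimensional space $\{h:Ah\in\mathbb RP_X\}$. They therefore satisfy an identity $\sum\gamma_\Omega V_\Omega=0$ with polynomial coefficients, not all zero. If $\phi$ vanishes at all of them, then $\sum\gamma_\Omega H(V_\Omega)=0$. By \eqref{logs}, this is a non-trivial relation \eqref{relation}. So, almost everywhere, $\phi$ vanishes at no more than $\nu+1$ vertices. Almost every $P_Y\in\mathbb S$ avoids all lower-dimensional affine hulls of vertices. Hence there are exactly $\nu+1$ such vertices, they are affinely independent, and their weights are positive. Strict convexity of $\phi$ gives $\phi<0$ at the other points of $\mathbb S$.

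\emph{Condition (R2).} Differentiating $\phi_j$ gives $a_j=[\sqrt{P_X}]\alpha_j$, where
\begin{align}\label{alpha}
(A^T\alpha_j)_y=\log(V_j)_y-\lambda_y\quad(y\in\Omega_j),\qquad\alpha_j^TP_X=\phi(V_j)=0.
\end{align}
Suppose that $\alpha_j=\alpha_k$ with $j\ne k$. If some $y$ lies in $\Omega_j\cap\Omega_k$, then $\log(V_j)_y=\log(V_k)_y$, which is a non-trivial relation by \eqref{logs}.

If the supports are disjoint, choose $y_0\in\Omega_k$. Let $h\in\ker A$ be supported in $\Omega_j\cup\{y_0\}$, with $h_{y_0}=1$. Write $h=\sum_i\gamma_iV_i$ with rational functions $\gamma_i$. Since $h$ has exactly one non-zero entry in $\Omega_k$ and $m\ge2$, some $\gamma_i$ with $i\notin\{j,k\}$ is non-zero. From $\alpha_j^TAh=0$, \eqref{alpha} and $\lambda^TV_i=-H(V_i)$, we get
\[\sum_{y\in\Omega_j}h_y\log(V_j)_y+\log(V_k)_{y_0}+\sum_i\gamma_iH(V_i)=0.\]
For $i\notin\{j,k\}$, the coefficient of $\log|D_{\Omega_i}|$ is $\gamma_i$. So this relation is non-trivial too.

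\emph{Condition (R3).} Let $A_j$ be the submatrix of $A$ on $\Omega_j$, and restrict $V_j$ to $\Omega_j$. The eigenvalues of $Q_j^{-1}$ are those of $A_j^T[P_X]^{-1}A_j[V_j]$, with one copy of the eigenvalue $1$ removed. The discriminant of the characteristic polynomial of this matrix is a rational function. It is non-zero when $V_j$ is uniform and $A_j$ is symmetric and doubly stochastic with distinct positive eigenvalues. Hence it is non-zero almost everywhere.

If $m>n$, almost every $A$ has $\nu=0$, so (R1) and (R2) are trivial. The discriminant argument still applies. For a non-zero value, take the $n\times n$ example above and divide one row into $m-n+1$ equal rows.
\end{proof}

\section{Discussions}
In this section, we show that neither smoothness nor regularity can be removed from Theorem~\ref{thm:main}.

\subsection{The $\ell_1$ measure}
For general leakage matrices, \cite{multi} and \cite{ell} use $\ell_1$ leakage. Theorem~\ref{thm:fw} still applies, but the exact answer is very different.

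\begin{theorem}\label{thm:l1}
For every $m\ge4$ and $n=m+1$, there is a non-empty open set of sources with $\nu=1$ and the following property. Under $\ell_1$ leakage, with $K\ge n$ and all budgets equal to a sufficiently small $t>0$, every optimal mechanism has size at least $n$.
\end{theorem}
\begin{proof}
Let $\be_x$ be the standard basis vectors of $\mathbb R^m$, and let $\mathcal R=\{\be_x-\be_{x'}:x\ne x'\}$. Let $\Lambda$ be the Laplacian matrix of the path $1,2,\ldots,m$. We first study the following linear program over distributions $\mu$ on $\mathcal R$:
\begin{align}\label{lp}
\max\sum_h\mu_h\,h^T\Lambda h\qquad\text{subject to}\qquad\sum_h\mu_hh=\frac{\be_1-\be_m}m.
\end{align}
For $h=\be_x-\be_{x'}$, the value $h^T\Lambda h$ is the sum of the two degrees, plus $2$ if $x$ and $x'$ are adjacent. Hence
\[h^T\Lambda h+(\be_1-\be_m)^Th\le6.\]
Equality holds exactly for the forward edges $\be_x-\be_{x+1}$, $1\le x<m$, and the backward edges $\be_{x+1}-\be_x$, $2\le x\le m-2$. There is a feasible $\mu$ on these edges: put mass $1/m$ on each forward edge, and add $1/(2m)$ to each of $\pm(\be_2-\be_3)$. So every optimizer is supported on them. By linear independence, the forward mass exceeds the backward mass by $1/m$ on each edge. As the total mass is one, some backward edge is used. Every optimizer thus has at least $m$ atoms.

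This stays true when the objective and the prescribed mean are perturbed slightly. Indeed, the mean is in the relative interior of the convex hull of $\mathcal R$, so the optimal value is continuous and limits of optimizers are optimizers.

Next, we construct the sources. Let $\mathbf c$ be a distribution with $c_m>c_1>c_x>0$ for $1<x<m$. Take $A=(I-\eta\Lambda\mid\mathbf c)$ with $\eta\ge0$ small, and let $P_X$ be uniform. The polytope $\mathbb S$ is a segment whose endpoints have the supports $\Omega_0=\{1,\ldots,m\}$ and $\Omega_1=\{1,\ldots,m-1,m+1\}$. Choose $P_Y$ on it with $\pi_1/\pi_0=1/m$. Then (R1) holds. At $\eta=0$, we may take $\alpha_0=0$ in \eqref{alpha}, and we get
\[(\alpha_1)_x=\log(1-c_x/c_m)<0\quad(x<m),\qquad(\alpha_1)_m>0.\]
So $\be_m-\be_1$ is the unique maximizer of $(\alpha_1-\alpha_0)^Th$ on $\mathcal R$. These properties persist for small $\eta>0$ and for all nearby sources.

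With a common budget, $n$ letters suffice \cite[Proposition 2]{ell}. An optimizer of \eqref{problem} is therefore optimal among mechanisms with any number of letters of budget $t$, and Lemma~\ref{lem:cells} applies. By strict convexity, each $v_i$ is a vertex of $B_t$. That is, $P_{X|U=u_i}-P_X=th/2$ for some $h\in\mathcal R$. Let $\bar h_j$ be the conditional mean of $h$ in cell $j$. By balance, the gain is $\frac t2\pi_1(\alpha_1-\alpha_0)^T\bar h_1+O(t^2)$. Since $\pi_1<\pi_0$, we also have
\[F(\epsilon)=\tfrac t2\pi_1(\alpha_1-\alpha_0)^T(\be_m-\be_1).\]
Theorem~\ref{thm:fw} now shows that $\bar h_1\to\be_m-\be_1$ as $t\to0$. By balance, $\bar h_0\to(\pi_1/\pi_0)(\be_1-\be_m)$.

The conditional law in cell $0$ maximizes the average of $\phi_0$ among laws on $\mathcal R$ with mean $\bar h_0$. For the source just constructed, $\phi_0$ minus its linear part equals
\[\frac{mt^2}8\|(I-\eta\Lambda)^{-1}h\|^2+O(t^3)=\frac{mt^2}4\bigl(1+\eta\,h^T\Lambda h+O(\eta^2)+O(t)\bigr).\]
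Fix a small $\eta>0$, then a small neighborhood of this source, and then take $t$ small. After removing the constant and rescaling, the problem in cell $0$ is a small perturbation of \eqref{lp}. So cell $0$ has at least $m$ members, and cell $1$ has at least one.
\end{proof}

\subsection{Sources that are not regular}
Let $X=Y$ be uniform on $n\ge3$ letters, so that $\nu=0$ and (R3) fails. Use $\chi^2$ leakage with $K\ge n$ equal small budgets $t>0$. The maximizers of $D(q\|P_Y)$ over the ball are described by the entropy bounds in \cite{topsoe}, and they can also be found directly. They lie on the sphere, where the Lagrange condition makes $\log q_y$ an affine function of $q_y$. So $q$ takes two values. Writing $q_y=(1+t\xi_y)/n$, we have
\[D(q\|P_Y)=\frac{t^2}2-\frac{t^3}{6n}\sum_y\xi_y^3+O(t^4).\]
Among the finitely many two-valued directions, $\sum_y\xi_y^3$ is smallest exactly when one entry is low and the others are high. These $n$ maximizers are affinely independent and have average $P_Y$. Every optimal mechanism thus has size $n>\nu+2$.

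\section{Numerical Example}
We first show that both cases of Theorem~\ref{thm:which} occur. Let
\[P_{X|Y}=\begin{bmatrix}1&0&0&2/3&2/3\\0&1&0&1/3&0\\0&0&1&0&1/3\end{bmatrix},\qquad P_Y=\Bigl[\tfrac19,\ \tfrac5{18},\ \tfrac5{18},\ \tfrac16,\ \tfrac16\Bigr]^T.\]
Then $P_X$ is uniform, $\nu=2$, and $\mathbb S$ is the triangle with vertices
\[V_0=\bigl[\tfrac13,\tfrac13,\tfrac13,0,0\bigr]^T,\qquad V_1=\bigl[0,\tfrac16,\tfrac13,\tfrac12,0\bigr]^T,\qquad V_2=\bigl[0,\tfrac13,\tfrac16,0,\tfrac12\bigr]^T,\]
each of weight $1/3$. By \eqref{alpha}, we may take
\[a_0=0,\qquad a_1=\tfrac{\log2}{\sqrt3}[1,-1,0]^T,\qquad a_2=\tfrac{\log2}{\sqrt3}[1,0,-1]^T.\]
These points form an equilateral triangle. For a smooth measure and five equal budgets $t$, Theorem~\ref{thm:fw} gives $g_\epsilon=g_0+\frac{\sqrt2}3t\log2+O(t^2)$.

Now let $\epsilon=t(b,1,1,1,1)$ with $b\ge1$. Every maximizing assignment has $\kappa_\sigma=\sqrt3/b$. This symmetric source violates (R3), but the strict inequalities in Theorem~\ref{thm:which} are stable under perturbation. Hence, for fixed $b$, almost every sufficiently close source and small $t$, the optimal mechanisms have exactly three letters if $b<\sqrt3$ and exactly four if $b>\sqrt3$. Raising the \emph{first} budget is what makes the \emph{fourth} letter useful.

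Finally, consider the $\ell_1$ example of \cite{multi}, where
\[P_{X|Y}=\begin{bmatrix}0.3&0.8&0.5&0.4\\0.7&0.2&0.5&0.6\end{bmatrix},\qquad P_Y=\bigl[\tfrac12,\tfrac14,\tfrac18,\tfrac18\bigr]^T,\qquad\epsilon=(0.01,0.01,0.01,0).\]
The supports are $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$, with $\pi=(245/351,\,2/13,\,4/27)$ and $g_0\approx0.9153$ bits. The slopes of the $\phi_j$ with respect to the first entry of $P_{X|U=u}$ can be taken as $0$, $\frac{80}{13}\log\frac{18}5$ and $-\frac{80}{27}\log\frac{52}{25}$. The Fermat--Weber point is their weighted median $0$, which gives $g_0+F(\epsilon)\approx0.9263$ bits. For comparison, take the posteriors $[0.1625,0,0.8375,0]^T$ and $[0,0.14375,0,0.85625]^T$, with a third letter supported on $\{1,2\}$ for the remaining mass. This mechanism is feasible and has utility about $0.9266$ bits, which exceeds the value $0.9109$ reported in \cite{multi}.

\section{Conclusion}
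We determined how many budgets matter in multi-level point-wise privacy design near perfect privacy. For almost every source, a smooth leakage measure and a small second budget, the number is the nullity of the leakage matrix plus two. When all budgets are small, a Fermat--Weber problem gives their first-order value and, for fixed positive proportions outside borderline cases, decides whether the last letter is used. Under $\ell_1$ leakage, all $|\mathcal Y|$ letters can be needed even at nullity one. Our threshold $\delta$ comes from compactness and is not explicit. An explicit threshold, and the count when several budgets are large, remain open.

\begin{thebibliography}{99}
\bibitem{multi} A. Zamani, P. Sadeghi, and M. Skoglund, ``Privacy-utility trade-offs under multi-level point-wise leakage constraints,'' arXiv:2601.04815, 2026.
\bibitem{sample} B. Rassouli, F. E. Rosas, and D. G\"und\"uz, ``Data disclosure under perfect sample privacy,'' arXiv:1904.01711, 2019.
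\bibitem{perfect} B. Rassouli and D. G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, no. 1, pp. 177--191, 2021.
\bibitem{chi} A. Zamani, T. J. Oechtering, and M. Skoglund, ``A design framework for strongly $\chi^2$-private data disclosure,'' arXiv:2009.01704, 2020.
\bibitem{ell} A. Zamani, T. J. Oechtering, and M. Skoglund, ``Data disclosure with non-zero leakage and non-invertible leakage matrix,'' arXiv:2107.07484, 2021.
\bibitem{sparse} A. Zamani, S. Daei, P. Sadeghi, and M. Skoglund, ``Sparse point-wise privacy leakage: Mechanism design and fundamental limits,'' arXiv:2601.07523, 2026.
\bibitem{alpha} A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, ``On privacy mechanism design under a bounded $\alpha$-lift leakage constraint with $\chi^2$-utility,'' arXiv:2610.13685, 2026.
\bibitem{persuasion} Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi, ``Bayesian persuasion under ex ante and ex post constraints,'' arXiv:2012.03272, 2020.
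\bibitem{kairouz} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' arXiv:1407.1338, 2014.
\bibitem{grosse} L. Grosse, S. Saeidian, and T. J. Oechtering, ``Extremal mechanisms for pointwise maximal leakage,'' arXiv:2310.07381, 2023.
\bibitem{kuhn} H. W. Kuhn, ``A note on Fermat's problem,'' \emph{Math. Programming}, vol. 4, pp. 98--107, 1973.
\bibitem{martinez} J. M. Mart\'inez, ``Local minimizers of quadratic functions on Euclidean balls and spheres,'' \emph{SIAM J. Optim.}, vol. 4, no. 1, pp. 159--176, 1994.
\bibitem{topsoe} P. Harremo\"es and F. Tops{\o}e, ``Inequalities between entropy and index of coincidence derived from information diagrams,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 7, pp. 2944--2960, 2001.
\end{thebibliography}

\end{document}
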